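# Adaptive underdamped Langevin MCMC with third order convergence for non-smooth potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** High order pathwise error bounds for the underdamped Langevin diffusion (ULD) usually require the potential $f$ to have several Lipschitz derivatives. We show that adaptive step sizes can replace this smoothness. We construct a gradient-only method whose mean pathwise error, at an expected cost of $N$ evaluations, is $O(N^{-3/2})$ whenever $f$ is the sum of a function with Lipschitz gradient and an arbitrary Lipschitz convex function. No algorithm has a better order on this class. Without being told where the singularities lie, the same method has error $O(N^{-3})$ on a class containing the lasso, group lasso, total variation and hinge potentials. On that class, methods with prescribed step sizes have order at most one. For strongly convex $f$, our bounds hold uniformly in time above a finite friction threshold, even though $\nabla f$ may be discontinuous.

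## 1 Introduction

Posterior distributions $\pi^x(dx)\propto e^{-f(x)}dx$ on $\mathbb R^d$ often have a potential that is not differentiable. Examples arise from sparsity priors, from total variation priors in imaging, and from the hinge and quantile losses. One way to sample such a distribution is to simulate the underdamped Langevin diffusion

$$dx_t=v_t\,dt,\qquad dv_t=-\gamma v_t\,dt-u\,g(x_t)\,dt+\sqrt{2\gamma u}\,dW_t,$$

where $g$ is a subgradient of $f$. A linear change of time makes $u=\gamma$ and replaces $\gamma$ by $\gamma^2/u$. We use this normalisation throughout. With $w=v/\gamma$ and $z=(x,w)$, the equation becomes

$$dz_t=\big(Az_t-Bg(x_t)\big)dt+\sqrt2\,B\,dW_t,\qquad A=\begin{pmatrix}0&\gamma I\\0&-\gamma I\end{pmatrix},\quad B=\begin{pmatrix}0\\ I\end{pmatrix}.\tag{1}$$

The components of a vector $z\in\mathbb R^{2d}$ are written $z^x$ and $z^w$, and

$$\psi(t)=1-e^{-\gamma t},\qquad K(t)=e^{tA}B=\begin{pmatrix}\psi(t)I\\ e^{-\gamma t}I\end{pmatrix}\qquad(t\in\mathbb R).$$

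For smooth potentials, each additional derivative has led to a better method. With a Lipschitz gradient, the exponential Euler scheme has strong order 1 (Cheng et al., 2018). The randomised midpoint method has order 3/2 (Shen and Lee, 2019), which is optimal (Cao et al., 2021). With a Lipschitz Hessian, UBU has order 2 (Sanz-Serna and Zygalakis, 2021). With a Lipschitz third derivative, the QUICSORT method of Scott et al. (2025) has order 3. Their bound is uniform in time when $f$ is strongly convex and $\gamma\ge4M_1$, where $M_1$ is the Lipschitz constant of $\nabla f$. A single kink in $f$ violates all of these smoothness hypotheses and makes the friction condition impossible to meet.

Scott et al. (2025), following Jelinčič et al. (2024), also observe that adaptive step sizes can help considerably, and propose them as a topic for further study. Other adaptive Langevin methods are given by Leroy et al. (2024) and Leimkuhler and Whalley (2026). For SDEs with discontinuous drift, adaptivity is analysed by Neuenkirch et al. (2019) and Yaroslavtseva (2022). Those results need noise that acts across the discontinuity, whereas (1) has no noise in $x$. For kinetic equations with irregular forces, Fedrizzi et al. (2017) prove well-posedness under fractional regularity that excludes jumps, and Hao et al. (2024) obtain order 1/2 for a tamed Euler scheme. Bouchut (2001) treats deterministic kinetic flows with forces of bounded variation.

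We introduce the following method, called PROBE (Previsible, Randomised, Oscillation-Bounded Error feedback). It defines a continuous path $Z_t$, whose position we write as $X_t=Z^x_t$.

**Definition 1 (PROBE).** Fix a tolerance $\varepsilon\in(0,1]$ and set $r_j=2^{-j}\varepsilon$ and $\eta_j=2^{j/5}\varepsilon$. Let $t_0=0$ and $\hat I_{-1}=0$. Choose $x_*\in\mathbb R^d$ and draw the Gaussian initial state

$$Z_0=(x_*,0)+\sqrt2\int_{-1}^0K(-s)\,dW_s.\tag{2}$$

Given $t_n$, $Z_{t_n}=(x,w)$ and $\hat I_{n-1}$, one step has three parts.

1. *Step size.* Let $j_n$ be the least $j\ge0$ for which
$$o(x,r_j):=\max_{i\le d}\big[g_i(x+r_je_i)-g_i(x-r_je_i)\big]\le\eta_j .$$
Set $S_n=1+\gamma|w|+|g(x)|$, $\;h=h_n=r_{j_n}/(8\sqrt d\,S_n)$ and $t_{n+1}=t_n+h$.

2. *Motion.* Let $\ell_n:[0,h]\to\mathbb R^d$ be the affine function with $\int_0^hK(-s)\ell_n(s)\,ds=\hat I_{n-1}$. For $0\le s\le h$, put
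$$Z_{t_n+s}=e^{sA}Z_{t_n}-\int_0^sK(s-s')\big(g(x)+\ell_n(s')\big)ds'+\zeta_s,\qquad \zeta_s=\sqrt2\int_0^sK(s-s')\,dW_{t_n+s'}.$$

3. *Residual.* Let $c_\pm=\frac{3\pm\sqrt3}6h$, and draw $U_n$ uniformly from $[0,1]$. With $\Pi$ denoting quadratic interpolation at $0,c_-,c_+$, define
$$\mathcal Q\varphi=\tfrac h2\big(\varphi(c_-)+\varphi(c_+)\big)+h\,(\varphi-\Pi\varphi)(U_nh),\qquad \nu=\frac1h\Big(\int_0^h\zeta^x_s\,ds-\mathcal Q\zeta^x\Big).$$
Call the step *regular* if $|\nu|\le h$, $\gamma|\zeta_h^w|\le1$ and $|\zeta^x_s|\le h$ for $s\in\{c_-,c_+,U_nh,h\}$. With $\Delta_n(s)=g(X_{t_n+s})-g(x)$, set
$$\hat I_n=\mathcal Q\big[K(h-\cdot)\Delta_n\big]+\tfrac h2B\big(g(x+\nu)-g(x-\nu)\big)\tag{3}$$
if the step is regular, and $\hat I_n=0$ otherwise.

A step uses six Gaussian vectors, six evaluations of $g$, and $2d(j_n+1)$ probes. A probe needs only one partial derivative, but we count it as a full evaluation. The main result is the following case of Theorem 3.

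**Theorem 2 (Convergence without smoothness).** *Let $f$ be $m$-strongly convex, and suppose that its subgradients at any $x$ and $y$ differ by at most $G+M|x-y|$. There is $\gamma_0=\gamma_0(d,m,G,M)$ such that the following holds for each $\gamma\ge\gamma_0$ and all small $\varepsilon$. PROBE makes at most $C/\varepsilon$ evaluations per unit time in expectation, and for all $t\ge0$,*

$$\mathbb E|X_t-x_t|\le C\varepsilon^{3/2},\qquad W_1\big(\mathrm{Law}(X_t),\pi^x\big)\le Ce^{-mt/4}+C\varepsilon^{3/2}.$$

*Here $z$ solves (1) with $z_0=Z_0$, and $C$ is independent of $t$ and $\varepsilon$. Under assumption (A.3) below, which permits kinks, $\varepsilon^{3/2}$ improves to $\varepsilon^3$.*

| Method | Regularity of $f$ | Strong order |
|---|---|---|
| Exponential Euler | Lipschitz gradient | 1 |
| Randomised midpoint | Lipschitz gradient | 3/2 |
| UBU | + Lipschitz Hessian | 2 |
| QUICSORT | + Lipschitz third derivative | 3 |
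| Any of the above | one kink | at most 1 (Theorem 7) |
| PROBE | (A.1), (A.2): no differentiability | 3/2 (optimal) |
| PROBE | + (A.3): kinks allowed | 3 |

*Table 1: Orders of convergence with respect to the number of gradient evaluations.*

To our knowledge, these are the first strong rates above one for ULD with a discontinuous force. They concern the approximation of trajectories. We do not track the dependence of the constants on $d$, and we do not claim the best complexity for sampling alone.

Section 2 gives the assumptions and explains the method. Section 3 states the upper bounds and their ingredients, and Section 4 states the lower bounds. The proofs are in the appendices.

## 2 Notation, definitions and derivation of the PROBE method

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix or tensor, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The vector $\mathcal Z$ is standard Gaussian, and $\varphi_\sigma(x)=\mathbb E\,\varphi(x+\sigma\mathcal Z)$ is the mollification of a function $\varphi$.

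### 2.1 Assumptions on $f$

We always assume that, for some $m\in\mathbb R$ and $G,M\ge0$,

$$f-\tfrac m2|\cdot|^2\ \text{ is convex},\tag{A.1}$$

$$|s-s'|\le G+M|x-y|\quad\text{for all } s\in\partial f(x),\ s'\in\partial f(y).\tag{A.2}$$

Both hold for any sum of a function with Lipschitz gradient and a Lipschitz convex function. Both pass to $f_\sigma$ with the same constants. The oracle $g$ is any Borel selection of $\partial f$.

Put $F=f+\max(-m,0)|\cdot|^2$. Then $F$ is convex, and $\pm\nabla^2f_\sigma\preceq\nabla^2F_\sigma$.

For third order convergence we add the following.

**(A.3)** There are $J,M_3>0$ such that, near every $x$ with $\operatorname{diam}\partial f(x)<J$, the function $f$ has a locally Lipschitz third derivative and

$$\|\nabla^3f\|\le M_3\big(1+\|\nabla^2f\|\big)^2,\qquad\|\nabla^4f\|\le M_3\big(1+\|\nabla^2f\|\big)^3\quad\text{a.e.}$$

This assumption holds in the following cases.

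- The potentials in the third order theorem of Scott et al. (2025), since their derivatives of orders two to four are bounded.
- Maxima of finitely many affine functions, since these have finitely many slopes.
- The functions $|Lx|$ for a matrix $L$. Rank one is covered by the previous case. For higher rank, the subdifferential on $\ker L$ has diameter $2\|L\|$. Elsewhere the $j$th derivative is $O(|Lx|^{1-j})$, and the Hessian has norm at least $c/|Lx|$.
- Finite sums of these. Subdifferentials add, and by (A.1) the Hessian norm of each summand is at most that of the sum plus a constant.

### 2.2 Probability notation

Let $W$ be a Brownian motion for a filtration $(\mathcal F_t)_{t\ge-1}$, and let $\xi_k=\sup_{t\in[k,k+1]}|W_t-W_k|$. The $U_n$ are $\mathcal F_{-1}$-measurable and independent of each other and of everything else. We write $\mathcal G_n$ for the $\sigma$-field generated by $U_0,\dots,U_{n-1}$ and by $W$ up to time $t_n$.

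A *forced path* is a process satisfying

$$dz_t=(Az_t-Bb_t)\,dt+\sqrt2\,B\,dW_t\qquad(t\ge-1),$$

where the force $b$ is progressively measurable and locally bounded. By (2), PROBE is a forced path with zero force on $[-1,0]$. So is the solution of (1) started at $Z_0$. Convex combinations of forced paths are forced paths.

### 2.3 Coupling and Wasserstein distance

Since $g$ has linear growth, Girsanov's theorem gives weak existence and uniqueness in law for (1). Our estimates hold for every weak solution. They therefore imply pathwise uniqueness from the initial state (2), because any two solutions are limits of the same approximations.

When $m>0$, the measure $\pi\propto e^{-f(x)-\gamma|w|^2/2}$ is invariant. Indeed, the corresponding measure $\pi_\sigma$ is invariant for $f_\sigma$ and tends to $\pi$ in total variation. When both dynamics start from $\pi_\sigma$, the relative entropy of their laws on $[0,t]$ is $\frac t4\int|\nabla f_\sigma-g|^2d\pi_\sigma$, which tends to zero.

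We bound the Wasserstein distance $W_p(\mathrm{Law}(X_t),\pi^x)$ by $\|X_t-x_t\|_p$, where $z$ is a stationary solution on $[-1,\infty)$ driven by the same $W$.

### 2.4 Derivation of the method

Convexity makes the step size test reliable. If it passes at level $j$, then $g$ varies by $O(\eta_j)$ on an entire ball of radius proportional to $r_j$. The step is chosen to stay inside that ball with overwhelming probability. Since a monotone gradient has locally bounded variation, small steps are rarely needed. Novak (1992) showed that adaptivity and randomisation together give the rate $N^{-3/2}$ for integrating a monotone function of one variable, and that result is the model for ours.

Freezing the force during a step omits the impulse

$$I_n=\int_0^{h_n}K(h_n-s)\Delta_n(s)\,ds.$$

Formula (3) estimates it without bias, whatever the regularity of $g$. It combines the Gauss nodes of QUICSORT with a random evaluation of the interpolation error, as in randomised ODE solvers (Heinrich and Milla, 2008). The last term of (3) is centred, and it cancels the leading Brownian fluctuation when $g$ is smooth.

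The estimate is then delivered as a force during the next step, in the manner of sigma-delta modulation (Daubechies and DeVore, 2003). This keeps $Z$ a forced path, which our stability argument requires.

## 3 Error analysis of the PROBE method

Let $N_k$ be the number of evaluations made in steps that begin in $[k,k+1)$. Put $\beta=3$ if (A.3) holds, and $\beta=3/2$ otherwise.

**Theorem 3 (Global error bound).** *Assume (A.1) and (A.2), let $1\le p<3/2$, and let $z$ solve (1) with $z_0=Z_0$.*

*(a) For every $\gamma>0$ and $T<\infty$ there are $C',\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and integers $0\le k\le T$,*

$$\mathbb EN_k\le C'\varepsilon^{-1},\qquad\Big\|\sup_{t\in[k,k+1]}|X_t-x_t|\Big\|_p\le C'\varepsilon^\beta.\tag{4}$$

*The constants depend on $f$ only through $|g(0)|$ and the constants in the assumptions.*

*(b) If $m>0$, there is $\gamma_0=\gamma_0(d,m,G,M,p)$ such that, for each $\gamma\ge\gamma_0$, (4) holds for all $k\ge0$ with the same $C'$ and $\varepsilon_0$. Moreover,*

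$$W_p\big(\mathrm{Law}(X_t),\pi^x\big)\le C'\big(e^{-mt/4}+\varepsilon^\beta\big).$$

The proof has four stages.

- We write the error as the solution of a linear equation. Its coefficient is the Hessian of $f_\sigma$, averaged over the segment between $x_t$ and $X_t$.
- We bound this Hessian along forced paths, uniformly as $\sigma\to0$.
- At high friction, we show that curvature crossed transversally cannot destroy contraction, and that curvature met tangentially is rare.
- We show that the linear equation is driven by a small martingale and a remainder of size $\varepsilon^3$.

### 3.1 Exponential contractivity

The usual synchronous coupling argument (Dalalyan and Riou-Durand, 2020) needs the friction to dominate the supremum of the Hessian. Our stability estimate shows that contraction in $L^p$ needs no bound on the Hessian.

**Theorem 4 (Contractivity for non-smooth potentials).** *In the setting of Theorem 3(b), let $z$ and $z'$ solve (1) with the same Brownian motion. Suppose that their initial states are given by (2), with centres $x_*$ and $x_*'$ in a fixed bounded set. Then*

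$$\|z_t-z_t'\|_p\le C'e^{-mt/4}|x_*-x_*'|.$$

### 3.2 Global $L^p$ bounds for the curvature

Along a forced path, define the total curvature and the curvature in the direction of motion by

$$a_t=\operatorname{tr}\nabla^2F_\sigma(x_t),\qquad\dot V_t=\gamma\,w_t^\top\nabla^2F_\sigma(x_t)\,w_t .$$

Both are nonnegative. Itô's formula gives

$$\dot V_t\,dt=d\big[F_\sigma(x_t)+w_t\cdot\nabla F_\sigma(x_t)\big]+\nabla F_\sigma(x_t)\cdot\big(b_t\,dt-\sqrt2\,dW_t\big).\tag{5}$$

So the integral $V$ is controlled by first derivatives alone. The next result compares $a$ with $\dot V$. We interpret $a^q\dot V^{1-q}$ as zero when $a=0$.

**Theorem 5 (Curvature bound).** *Let $1\le q<3/2$ and $\kappa>0$. For every forced path, $\sigma,\tau\in(0,1]$ and $t\ge\tau-1$,*

$$\mathbb E\Big[a_t^q\,\dot V_t^{1-q}\exp\Big(-\kappa\tau\sup_{[t-\tau,t]}|b|^2\Big)\,\Big|\,\mathcal F_{t-\tau}\Big]\le C_\kappa\,\psi(\tau)^{-q}\,\tau^{-1/2},$$

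*where $C_\kappa$ depends only on $\kappa,q,d,m,G,M$.*

An impulse changes the position by a factor $\psi(\tau)$ after time $\tau$. This factor cancels $\psi(\tau)^{-1}$ in the bound and leaves the integrable singularity $\tau^{-1/2}$.

### 3.3 Local error estimates

**Theorem 6 (Local error bounds).** *For $\varepsilon\le\varepsilon_0$, every $q\ge1$ and every $n$,*

$$\mathbb E\big[|I_n-\hat I_n|^q\,\big|\,\mathcal G_n\big]^{1/q}\le C'\sqrt{h_n}\,\varepsilon^\beta,\qquad\big|\mathbb E[I_n-\hat I_n\mid\mathcal G_n]\big|\le C'h_n\varepsilon^3 .$$

*The constant does not depend on $n$, $\varepsilon$ or the current state.*

## 4 Lower bounds

Take $d=\gamma=1$, the time interval $[0,1]$, and the initial state (2) with $x_*=0$. An algorithm may use the whole Brownian path and independent randomness. It learns about $f$ only by evaluating $g$ at adaptively chosen points.

**Theorem 7.** *There is an absolute constant $c>0$ such that the following hold for every $N\ge1$.*

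*(a) Suppose that an algorithm makes at most $N$ evaluations in expectation for every $f$ with Lipschitz derivative and $\frac12\le f''\le\frac32$ almost everywhere. Then its mean error in approximating $x_1$ is at least $cN^{-3/2}$ for some such $f$ with $f'(0)=0$.*

*(b) Suppose that an algorithm evaluates $g$ at points $y_1,\dots,y_N$ and outputs a path $Y$. Let $s_1,\dots,s_N\in[0,1]$ be times, possibly random, that do not depend on $f$. Take $f(x)=\frac12x^2+(x-a)_+$ with $a$ uniform on $[0,1]$. For every $\Lambda\ge1$ there is $c_\Lambda>0$ such that, with probability at least $c$,*

$$\max_i|y_i-Y_{s_i}|>\Lambda/N\qquad\text{or}\qquad\sup_{t\le1}|Y_t-x_t|>c_\Lambda/N.$$

Part (a) is an $L^1$ version of the bound of Cao et al. (2021), and its proof follows their perturbation argument. It shows that PROBE attains, for non-smooth potentials, the best order possible even for potentials with Lipschitz gradient.

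Part (b) applies to the constant step methods in Table 1, with $Y$ the linear interpolation of their positions. Their stages lie within $o(1/N)$ of $Y$ at prescribed times, with probability tending to one. The second alternative therefore limits them to order one. These potentials satisfy (A.1)–(A.3) uniformly in $a$, so PROBE has order three on them.

## 5 Conclusion and future work

Adaptive step sizes raise the strong order of ULD simulation from one to three for common non-smooth models. They give the optimal order 3/2 under (A.1) and (A.2) alone. For strongly convex potentials, a finite friction makes these estimates uniform in time.

Several questions remain. Our error bounds hold in $L^p$ only for $p<3/2$, and we have not obtained mean square versions. The constants and the friction threshold are not explicit in the dimension. For practical use one would want to replace the $2d$ probes by a few random ones. Finally, we have not tested PROBE numerically, and our results do not cover the proportional-integral controllers used by Jelinčič et al. (2024).

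## Appendix A. Preliminary theorems

We treat two regimes together.

- In the *finite horizon regime*, $m$ and $\gamma$ are arbitrary, time lies in a fixed bounded interval, and $\alpha=0$. Constants may depend on all fixed data.
- In the *contractive regime*, $m>0$, $\gamma\ge2$ is sufficiently large, and $\alpha=m$. We translate the minimiser of $f$ to the origin. The constants $C,c$ depend only on $d,m,G,M$ and the moment exponents. The constants $C',c',\varepsilon_0$ may also depend on $\gamma,x_*,J,M_3$.

No constant depends on $\varepsilon$ or on the mollification scale $\sigma\in(0,1]$.

**Lemma 8 (Consequences of convexity).** *Let $x\in\mathbb R^d$ and $r>0$.*

*(i) Every subgradient of $f$ at a point within $r/(2\sqrt d)$ of $x$ lies within $C\big(o(x,r)_++r\big)$ of $g(x)$.*

*(ii) If $|y-x|\le r$, then $o(x,2r)\le Cr\operatorname{tr}\nabla^2F_r(y)$.*

**Proof.** Replacing $f$ by $F$ increases $o$ by a nonnegative multiple of $r$ and adds a linear map to $g$. So we may assume that $f=F$ is convex.

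(i) Subtract an affine function so that $f(x)=0$ and $g(x)=0$. Then $f\ge0$. By convexity and monotonicity,

$$f(x\pm re_i)\le\pm r\,g_i(x\pm re_i)\le r\,o(x,r).$$

Hence $f\le r\,o(x,r)$ on the convex hull of these points, which contains the ball of radius $r/\sqrt d$. The subgradient inequality bounds all subgradients on the ball of half that radius by $2\sqrt d\,o(x,r)$.

(ii) Normalise at $y$ instead. Gaussian integration by parts and convexity give

$$r^2\operatorname{tr}\nabla^2f_r(y)=\mathbb E\,\big[g(y+r\mathcal Z)\cdot r\mathcal Z\big]\ge\mathbb Ef(y+r\mathcal Z).$$

A convex function is at most its average over a centred ball. Since $f\ge0$, it follows that $f\le C\,\mathbb Ef(y+r\mathcal Z)$ within distance $4r$ of $y$. The subgradient inequality gives $|g|\le Cr\operatorname{tr}\nabla^2f_r(y)$ within distance $3r$ of $y$, and this ball contains the probes. ∎

**Lemma 9 (Gaussian upper bound).** *Let $\kappa>0$ and $\tau\in(0,1]$. For every forced path and every Borel $\Psi\ge0$,*

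$$\mathbb E\Big[\Psi(z_t)\,e^{-\kappa\tau\sup_{[t-\tau,t]}|b|^2}\,\Big|\,\mathcal F_{t-\tau}\Big]\le C_\kappa\int\Psi\,d\mathcal N\big(e^{\tau A}z_{t-\tau},\,C_\kappa D_\tau\big).$$

*Here $D_\tau=\operatorname{diag}\big(\tau\psi(\tau)^2I,\ \gamma^{-1}\psi(\tau)I\big)$, and $C_\kappa$ depends only on $\kappa$ and $d$. In particular, $z_t$ has a density.*

**Proof.** Let $\Sigma(\tau)=2\int_0^\tau KK^\top ds$. Its diagonal entries are comparable to those of $D_\tau$. The correlation between corresponding $x$ and $w$ coordinates is a continuous function of $\gamma\tau$. It is less than one, and its limits at zero and infinity are $\sqrt3/2$ and $0$. Thus, uniformly in $\gamma$ and $\tau$,

$$cD_\tau\preceq\Sigma(\tau)\preceq CD_\tau,\qquad\operatorname{tr}\big(K(\tau)^\top\Sigma(\tau)^{-1}K(\tau)\big)\le C/\tau.\tag{6}$$

For $s\in[t-\tau,t]$, put

$$y_s=e^{(t-s)A}z_s,\qquad\iota_s=\frac1{2\kappa}\sqrt{\frac{t-s}\tau},\qquad\Sigma_s=2\int_s^t(1+\iota_{s'})\,(KK^\top)(t-s')\,ds'.$$

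Then $dy_s=K(t-s)(\sqrt2\,dW_s-b_s\,ds)$ and $\Sigma_s\succeq\Sigma(t-s)$.

Let $\varphi(s,y)$ be the density of $\mathcal N(y,\Sigma_s)$ at a fixed point. Write $K=K(t-s)$ and $\mathbf n=K^\top\nabla_y\log\varphi$. Then

$$\partial_s\varphi=-(1+\iota_s)\operatorname{tr}(K^\top\nabla^2\varphi\,K),\qquad\operatorname{tr}(K^\top\nabla^2\varphi\,K)=\big(|\mathbf n|^2-\operatorname{tr}K^\top\Sigma_s^{-1}K\big)\varphi .$$

By (6), the Itô drift of $\varphi(s,y_s)$ is

$$\big(-\iota_s|\mathbf n|^2+\iota_s\operatorname{tr}K^\top\Sigma_s^{-1}K-b_s\cdot\mathbf n\big)\varphi\le\Big(\frac{C\iota_s}{t-s}+\frac{|b_s|^2}{4\iota_s}\Big)\varphi.$$

The last bracket has integral at most $C/\kappa+\kappa\tau\sup|b|^2$.

For bounded continuous $\Psi\ge0$, the process $\int\Psi\,d\mathcal N(y_s,\Sigma_s)$, discounted at the rate in this bracket, is therefore a supermartingale. Let $s\uparrow t$. Since $\Sigma(\tau)\preceq\Sigma_{t-\tau}\preceq(1+\frac1{2\kappa})\Sigma(\tau)$, a comparison of Gaussian densities using (6) gives the claim. It is an inequality between measures, so it extends to Borel $\Psi$. ∎

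**Proof of Theorem 5.** Apply Lemma 9. Under the Gaussian measure on its right side, $x$ and $w$ are independent.

For fixed $x$, let $e$ be a top eigenvector of $\nabla^2F_\sigma(x)$, so that $\dot V\ge\gamma a\,(w\cdot e)^2/d$. The variable $\sqrt\gamma\,w\cdot e$ has density at most $C\psi(\tau)^{-1/2}$, and $2(q-1)<1$. Integrating over $w$ therefore bounds $a^q\dot V^{1-q}$ by $Ca\,\psi(\tau)^{1-q}$.

Next, for any $\bar x$ and $\varsigma>0$,

$$\mathbb E\operatorname{tr}\nabla^2F_\sigma(\bar x+\varsigma\mathcal Z)=\varsigma^{-1}\,\mathbb E\big[\big(\nabla F_\sigma(\bar x+\varsigma\mathcal Z)-\nabla F_\sigma(\bar x)\big)\cdot\mathcal Z\big]\le C(1+\varsigma^{-1})$$

by (A.2). Take $\varsigma^2=C_\kappa\tau\psi(\tau)^2$. ∎

Call a forced path *admissible* if

$$|b_t-g(x_t)|\le C(1+\xi_{k-1}+\xi_k)\qquad(t\in[k,k+1],\ k\ge0),\tag{7}$$

and if it either starts as in (2) or, in the contractive regime, is a stationary solution. For two admissible paths $z^0$ and $z^1$, put

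$$R_k=1+\sup_{t\in[k,k+1]}\big(|z^0_t|+|z^1_t|+|b^0_t|+|b^1_t|\big).$$

**Lemma 10 (Moments).** *For $0<\kappa\le c$ and $-1\le k\le l$,*

$$\mathbb E\exp\Big(\kappa\sum_{i=k}^lR_i^2\Big)\le C'e^{C\kappa(l-k)}.$$

**Proof.** Set $\xi_{-2}=|z^0_{-1}|+|z^1_{-1}|$. The $\xi_i$ are independent and have Gaussian tails. On a bounded interval, variation of constants and Gronwall's inequality bound $R_k$ linearly in the $\xi_i$. This bound is uniform in $\gamma$, because the entries of $K$ are bounded and monotone. This proves the finite horizon case.

In the contractive regime, let $f_1$ be the mollification at scale one. By (A.1), (A.2) and Gaussian integration by parts, $|g-\nabla f_1|\le C$ and $m\preceq\nabla^2f_1\preceq C_1$. Hence

$$b_t=\bar H_tx_t+O(1+\xi_{k-1}+\xi_k),\qquad m\preceq\bar H_t\preceq C_1.$$

For $\gamma\ge C_1+m$, solutions of $\dot z=Az-B\bar H_tx$ satisfy

$$\tfrac12\tfrac d{dt}\big(|x+w|^2+|w|^2\big)=-(x+w)^\top\bar H_t(x+w)+w^\top\bar H_tw-\gamma|w|^2\le-m\big(|x+w|^2+|w|^2\big).\tag{8}$$

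This is the contraction of Dalalyan and Riou-Durand (2020).

To remove the noise, put

$$O_t=\sqrt2\int_0^te^{-(t-s)}dW_s,\qquad y_t^x=\int_0^t\gamma e^{-\gamma(t-s)}O_s\,ds,\qquad y^w=O-y^x.$$

Then $dy=(Ay-BO)dt+\sqrt2B\,dW$ and $|y_t|+|O_t|\le C\sum_{i\le t}e^{-(t-i)}\xi_i$. Applying (8) to the ordinary differential equation for $z-y$ gives

$$R_k\le C\sum_{i=-2}^ke^{-c(k-i)}(1+\xi_i).$$

Thus $\sum_{i=k}^lR_i^2\le\sum_i\omega_i(1+\xi_i^2)$, with deterministic weights satisfying $\omega_i\le C$ and $\sum_i\omega_i\le C(l-k+1)$. Independence completes the proof. ∎

## Appendix B. Exponential contractivity

The first lemma replaces the pointwise bound on the Hessian in (8) by an integrated bound.

**Lemma 11.** *Let $H_t\succeq m>0$ be symmetric, with $\int_t^{t+1/\gamma}\|H_s\|\,ds\le\frac14$ for all $t\ge0$. If $\dot E=AE-BH_tE^x$ and $E_0=By$ with $|y|=1$, then*

$$|E_t|\le Ce^{-mt/2},\qquad|E^x_t|\le2\psi(t)e^{-mt/2}.$$

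**Proof.** The hypotheses imply $m\le\gamma/4$. Write $E=(\delta,\omega)$ and $e=\delta+\omega$, so that $\dot e=-H\delta$. Then

$$\tfrac d{dt}|e|^2=\omega^\top H\omega-e^\top He-\delta^\top H\delta.\tag{9}$$

Summing geometric series gives

$$\int_0^te^{-\gamma(t-s)}\|H_s\|\,ds\le\tfrac12,\qquad\int_s^\infty e^{-(\gamma-m)(t-s)}\|H_t\|\,dt\le\tfrac12.$$

We have $\omega_t=e^{-\gamma t}y-\int_0^te^{-\gamma(t-s)}H\delta\,ds$ and $|H\delta|^2\le\|H\|\,\delta^\top H\delta$. The first integral bound and Cauchy–Schwarz yield

$$|\omega_t|^2\le2e^{-\gamma t}+\int_0^te^{-\gamma(t-s)}\delta^\top H\delta\,ds.$$

Multiply by $e^{mt}\|H_t\|$ and integrate. The second integral bound gives

$$\int_0^Te^{mt}\omega^\top H\omega\,dt\le1+\tfrac12\int_0^Te^{mt}\delta^\top H\delta\,dt.$$

By (9), $e^{mT}|e_T|^2\le2$. Integrating $\dot\delta=\gamma(e-\delta)$ now proves both claims. ∎

Fix two admissible paths and put $z^\lambda=(1-\lambda)z^0+\lambda z^1$. Such interpolation is used for coefficients of bounded variation by Le Gall (1983). From now on, $a_t$ and $\dot V_t$ denote the averages over $\lambda\in[0,1]$ of the quantities in Section 3.2. Also put

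$$H_t=\int_0^1\nabla^2f_\sigma(x_t^\lambda)\,d\lambda,\qquad|b|=\max(|b^0|,|b^1|).$$

Then $\|H_t\|\le a_t$ and $\|H_t-\alpha I\|\le a_t$. The map $(a,v)\mapsto a^qv^{1-q}$ is convex, so Theorem 5 also holds for these averages.

Given $\theta>0$, call the window $[i,i+1]$ *calm* if $V$ increases by at most $\theta/16$ on each subinterval of length at most $1/\gamma$. In the finite horizon regime we declare that no window is calm. Let $\mathcal C_{k,l}$ count the windows with $k\le i\le l$ that are not calm.

**Lemma 12.** *Let $0\le k\le l$.*

*(i) For $0<\kappa\le c$,*

$$\mathbb E\exp\Big(\kappa\Big[V_{l+1}-V_{k-1}+\sum_{i=k-1}^lR_i^2\Big]\Big)\le C'e^{C\kappa(l-k)}.$$

*(ii) In the contractive regime, given $\theta,\Lambda,\delta>0$, we have $\mathbb E\,e^{\Lambda\mathcal C_{k,l}}\le C'e^{\delta(l-k)}$ for all $\gamma$ above a threshold depending only on $\theta,\Lambda,\delta,d,m,G,M$.*

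**Proof.** Let $L$ be the stochastic integral in (5), averaged over $\lambda$. On window $i$, its integrand is bounded by $CR_i$.

(i) By (5), $V_{l+1}-V_{k-1}\le C\sum_iR_i^2+L_{l+1}-L_{k-1}$. For a continuous local martingale started at zero, $\mathbb Ee^{\kappa L}\le(\mathbb Ee^{2\kappa^2\langle L\rangle})^{1/2}$. The claim follows from Cauchy–Schwarz and Lemma 10.

(ii) Fix $R\ge1$. Let $L^R$ be obtained from $L$ by setting the integrand to zero whenever it exceeds $CR$. Put

$$\Omega_i=\sup_{t\in[i,i+1]}\Big|\int_{i-1}^te^{-\gamma(t-s)}dW_s\Big|+\sup_{\substack{s,t\in[i,i+1]\\|t-s|\le1/\gamma}}|L^R_t-L^R_s|.$$

Suppose that $R_{i-1},R_i\le R$. On window $i$, variation of constants gives $|w^\lambda_t|\le C(R/\gamma+\Omega_i)$. The same quantity bounds the change of $x^\lambda$ over a time $1/\gamma$. By (5), $V$ increases by at most $C_R(1/\gamma+\Omega_i)$ over such a time. Hence there is $\omega=\omega(R,\theta)>0$ such that, for large $\gamma$,

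$$\mathcal C_{k,l}\le\frac2{R^2}\sum_{i=k-1}^lR_i^2+\sum_{i=k}^l\mathbf 1\{\Omega_i>\omega\}.$$

Choose $R$ large, so that Lemma 10 controls the first term.

For the second, $\mathbb P(\Omega_i>\omega\mid\mathcal F_{i-1})\le\delta_\gamma$ for deterministic numbers $\delta_\gamma\to0$. Indeed, the first part of $\Omega_i$ is independent of $\mathcal F_{i-1}$ and tends to zero by integration by parts. The second part has conditional fourth moment at most $C_R/\gamma$ by the Burkholder–Davis–Gundy inequality.

Since $\Omega_i$ is $\mathcal F_{i+1}$-measurable, conditioning separately along even and odd $i$ gives

$$\mathbb E\exp\Big(2\Lambda\sum_{i=k}^l\mathbf 1\{\Omega_i>\omega\}\Big)\le(1+e^{4\Lambda}\delta_\gamma)^{l-k+1}.$$

Take $\gamma$ large and apply Cauchy–Schwarz. ∎

Let $\Phi(t,s)$ solve $\partial_t\Phi=A\Phi-BH_t\Phi^x$ with $\Phi(s,s)=B$. For integers $0\le k\le l$, define

$$\mathcal J_{k,l}=\sup_{t\in[l,l+1]}\int_k^{\min(k+1,t)}\|\Phi(t,s)\|\,a_s\,ds.$$

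**Theorem 13 (Stability).** *Let $1\le p<3/2$. In both regimes, and uniformly in $\sigma$,*

$$\|\mathcal J_{k,l}\|_p\le C'e^{-\alpha(l-k)/4}.$$

*In the contractive regime, the required friction depends only on $d,m,G,M,p$.*

**Proof.** Fix $p<q<q'<3/2$. We will choose $\kappa$ first, then $\theta$ and $\Lambda$, and finally the friction threshold.

*Step 1: removing the transversal curvature.* Call $t$ *good* if it lies in a calm window and $\dot V_t\ge\theta a_t$. Let $H^\circ_t=H_t$ at good times, and $H^\circ_t=\alpha I$ otherwise.

In the contractive regime with $\gamma\ge8m$, an interval of length $1/\gamma$ meets at most two windows. The integral of $\|H^\circ\|$ over it is therefore at most $\frac2{16}+\frac m\gamma\le\frac14$, and Lemma 11 applies. In the finite horizon regime $H^\circ=0$, and the conclusions of Lemma 11 hold with $m$ replaced by zero.

Iterate Duhamel's formula about $H^\circ$. The series converges because $H$ is bounded for fixed $\sigma$. It gives

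$$\|\Phi(t,s_1)\|\le Ce^{-\alpha(t-s_1)/2}\sum_{n\ge1}\int_{s_1<\dots<s_n<t}\prod_{i=2}^n\Big[2\psi(s_i-s_{i-1})\,a_{s_i}\mathbf 1\{s_i\text{ not good}\}\,ds_i\Big].\tag{10}$$

*Step 2: discounting.* For $s<t$, write $\tau=\min(t-s,1)$ and set

$$\mathsf K(s,t)=\frac{2\psi(\tau)}{\psi(1)}\,a_t\Big(\mathbf 1\{\dot V_t<\theta a_t\}+e^{-\Lambda\tau}\Big)\exp\Big(-\kappa(t-s)-\kappa\tau\sup_{[t-\tau,t]}|b|^2\Big).$$

This is $\mathcal F_t$-measurable. With $s_0=k-1$, put

$$T_n=\int_{k<s_1<\dots<s_n<l+1}\prod_{i=1}^n\Big[\mathsf K(s_{i-1},s_i)\,e^{-\kappa(V_{s_i}-V_{s_{i-1}})}\,ds_i\Big].$$

Let $\tau_i=\min(s_i-s_{i-1},1)$. The intervals $(s_i-\tau_i,s_i]$ are disjoint, and those that end in a given window have total length at most two. A time that is not good either satisfies $\dot V<\theta a$ or lies in a window that is not calm. Comparing with (10), we obtain the pathwise bound

$$\mathcal J_{k,l}\le Ce^\Lambda e^{-\alpha(l-k)/2}\,\Xi\sum_{n\ge1}T_n,\tag{11}$$

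where

$$\Xi=\exp\Big(\kappa(V_{l+1}-V_{k-1})+5\kappa\sum_{i=k-1}^lR_i^2+2\Lambda\,\mathcal C_{k,l}\Big).$$

*Step 3: summing the series.* The measure

$$\prod_{i=1}^n\kappa\dot V_{s_i}\,e^{-\kappa(V_{s_i}-V_{s_{i-1}})}\,ds_i$$

has mass at most one on the simplex, as is seen by integrating from the last variable backwards. By Theorem 5, almost surely $\dot V_t>0$ for almost every $t$ with $a_t>0$. Hölder's inequality for this measure gives

$$T_n^q\le\int_{k<s_1<\dots<s_n<l+1}\prod_{i=1}^n\Big[\mathsf K(s_{i-1},s_i)^q\,(\kappa\dot V_{s_i})^{1-q}\,ds_i\Big].$$

Now use $\mathbf 1\{\dot V<\theta a\}\le(\theta a/\dot V)^{q'-q}$, the bound $\psi(\tau)\ge\psi(1)\tau$, and Theorem 5 with the exponents $q$ and $q'$. They yield

$$\mathbb E\big[\mathsf K(s,t)^q(\kappa\dot V_t)^{1-q}\,\big|\,\mathcal F_s\big]\le C_\kappa\,e^{-\kappa(t-s)}\,\tau^{-1/2}\Big((\theta/\tau)^{q'-q}+e^{-\Lambda\tau}\Big).$$

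Since $q'-q<\frac12$, the integral of the right side over $t>s$ is at most $\frac12$ when $\theta$ is small and $\Lambda$ is large. In the contractive regime, these choices do not depend on $\gamma$. Successive conditioning, as in Khasminskii (1959), gives $\mathbb ET_n^q\le2^{-n}$. Hence $\|\sum_nT_n\|_q\le C$.

*Step 4: conclusion.* Define $q^*$ by $1/p=1/q+1/q^*$.

In the contractive regime, choose $\kappa$ so small that, by Lemma 12(i), the part of $\Xi$ involving $\kappa$ has $L^{2q^*}$ norm at most $C'e^{m(l-k)/8}$. Choose $\theta$ and $\Lambda$ as in Step 3. For large $\gamma$, Lemma 12(ii) gives the same bound for $e^{2\Lambda\mathcal C_{k,l}}$. So $\|\Xi\|_{q^*}\le C'e^{m(l-k)/4}$.

In the finite horizon regime, $\mathcal C_{k,l}$ is bounded, so $\|\Xi\|_{q^*}\le C'$ for small $\kappa$.

In both cases, Hölder's inequality in (11) completes the proof. ∎

## Appendix C. Local error bounds

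On step $n$, abbreviate $x=X_{t_n}$, $h=h_n$, $r=r_{j_n}$ and $\eta=\eta_{j_n}$. Let $\mathcal B_n$ be the ball of radius $r/(2\sqrt d)$ about $x$. By (A.2), the test passes once $\eta_j\ge G+2M$. Hence

$$h\le r\le\eta\le C,\qquad r\eta^5=\varepsilon^6,\qquad r^2\eta\le r\eta^2\le\varepsilon^3.\tag{12}$$

By Lemma 8(i),

$$|s-g(x)|\le C\eta\qquad\text{for all }s\in\partial f(x'),\ x'\in\mathcal B_n.\tag{13}$$

Write $X_{t_n+s}=x+y(s)+\zeta^x_s$. Then $y$ is $\mathcal G_n$-measurable and satisfies

$$y''=-\gamma\big(y'+g(x)+\ell_n\big),\qquad y(0)=0,\quad y'(0)=\gamma Z_{t_n}^w.\tag{14}$$

**Lemma 14.** *For $\varepsilon\le\varepsilon_0$, every step is well defined and satisfies*

$$\sup|\ell_n|\le C\eta,\qquad\sup|y'|\le S_n.$$

*Moreover, $t_n\to\infty$ and $Z$ is admissible.*

**Proof.** Assume that $\gamma\varepsilon\le1$, and write $\ell_n(s)=\ell^{(0)}+\ell^{(1)}(s/h-\frac12)$. The defining equation for $\ell_n$ is equivalent to

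$$h\,\ell^{(0)}=\hat I^x_{n-1}+\hat I^w_{n-1},\qquad\int_0^h(1-e^{\gamma s})\ell_n(s)\,ds=\hat I^x_{n-1}.$$

Since $\int_0^he^{\gamma s}(s/h-\frac12)\,ds\ge\gamma h^2/12$, it has a unique solution, and

$$\sup|\ell_n|\le C\Big(\frac{|\hat I_{n-1}|}{h_n}+\frac{|\hat I^x_{n-1}|}{\gamma h_n^2}\Big).\tag{15}$$

We argue by induction, starting from $\ell_0=0$. If $\sup|\ell_n|\le C\eta$, then $\gamma h\sup|\ell_n|\le1$ for small $\varepsilon$, and (14) gives $|y'|\le S_n$. In particular, $|y|\le r/(8\sqrt d)$.

If step $n$ is not regular, then $\ell_{n+1}=0$. If it is regular, then $X_{t_{n+1}}$ and all the evaluation points in (3) lie within $r/(4\sqrt d)$ of $x$. By (13),

$$|\hat I_n|\le Ch\eta,\qquad|\hat I_n^x|\le C\gamma h^2\eta,\qquad S_{n+1}\le CS_n.$$

For $j=j_n+i$ with $i$ a sufficiently large constant, the probes about $X_{t_{n+1}}$ lie in $\mathcal B_n$. The test then passes by (13). So $j_{n+1}\le j_n+C$, and

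$$\frac{h_n}{h_{n+1}}\le C\,2^{j_{n+1}-j_n}\le C.$$

By (15),

$$\sup|\ell_{n+1}|\le C\eta_{j_n}2^{j_{n+1}-j_n}\le C\eta_{j_{n+1}}.$$

The constant obtained here does not depend on the one in the induction hypothesis, which affects only $\varepsilon_0$. This closes the induction.

Finally, the force of $Z$ differs from $g(X_{t_n+s})$ by at most $C+G+M(r+|\zeta^x_s|)$. This gives (7). Gronwall's inequality then bounds $S_n$ pathwise on bounded time intervals. Since $r\ge c\varepsilon^6$, the times $t_n$ cannot accumulate. ∎

**Lemma 15.** *Under (A.3) there is $\eta_*>0$ with the following property. If $\eta\le\eta_*$, then within distance $r/(4\sqrt d)$ of $x$ the function $g$ has a Lipschitz second derivative, and*

$$\|\nabla^ig\|\le C'(\eta/r)^i\quad\text{a.e.},\qquad i=1,2,3.$$

**Proof.** For small $\eta_*$, (13) excludes subdifferentials of diameter $J$ or more from $\mathcal B_n$. So the derivative bounds of (A.3) hold there, and $(1+\|\nabla^2f\|)^{-1}$ is $M_3$-Lipschitz.

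Take a point in the smaller ball where $\mu=\|\nabla^2f\|\ge1$. Within $\mathcal B_n$, the Hessian changes by at most $\mu/2$ over a distance $c'/\mu$ from this point. Integrating along an eigenvector of largest modulus and using (13) gives

$$\tfrac\mu2\min\big(c'/\mu,\ r/(4\sqrt d)\big)\le C\eta.$$

For small $\eta_*$, this forces $\mu\le C\eta/r$. Since $\eta\ge r$, the remaining bounds follow from (A.3). ∎

**Proof of Theorem 6.** Work conditionally on $\mathcal G_n$. Let $\tilde I$ be the right side of (3), whether or not the step is regular.

*Bias.* Gauss quadrature integrates $\Pi\varphi$ exactly. So the average of $\mathcal Q\varphi$ over $U_n$ equals $\int_0^h\varphi$. Given $U_n$, the vector $\nu$ is symmetric, so the last term of (3) is centred. Thus $\mathbb E[\tilde I-I_n]=0$.

Let $\omega$ be the oscillation of $W$ over the step. Then $\|\omega\|_q\le C\sqrt h$, and integration by parts gives

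$$\sup|\zeta^w|\le C\omega,\qquad|\nu|+\sup|\zeta^x|\le C\gamma h\omega.$$

On the event $\mathcal E=\{\omega\le c/\gamma\}$, the step is regular and the whole path stays within $r/(4\sqrt d)$ of $x$. The complement of $\mathcal E$ has probability at most $Ce^{-c'/h}$. By (A.2), each of $I_n$, $\hat I_n$ and $\tilde I$ is at most $C'h(1+\omega)$. So the complement contributes $O(h^4)$ in every $L^q$. This proves the bias bound.

*General potentials.* On $\mathcal E$, (13) gives $|I_n-\hat I_n|\le Ch\eta$. By (12), this is at most $C\sqrt h\,\varepsilon^{3/2}$. If $\eta>\eta_*$, it is at most $C'\sqrt h\,\varepsilon^3$.

*The third order bound.* It remains to treat (A.3) on $\mathcal E$ when $\eta\le\eta_*$. Put $\bar\Delta(s)=g(x+y(s))-g(x)$. Equation (14) and Lemma 14 give

$$h|y'|\le r,\qquad h^2|y''|\le C'r^2,\qquad h^3|y'''|\le C'r^2\eta.$$

By Lemma 15 and the chain rule, $|\bar\Delta|\le C\eta$ and $h^i|\bar\Delta^{(i)}|\le C'\eta^i$ for $i=1,2,3$. The rule $\mathcal Q$ is exact on quadratics, and its weights are $O(h)$. Its error on $K(h-\cdot)\bar\Delta$ is therefore $O(h\eta^3)$.

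Since $\|K(h-s)-B\|\le C'h$, Lemma 15 also gives

$$K(h-s)\big(\Delta_n(s)-\bar\Delta(s)\big)=B\,\nabla g(x)\,\zeta^x_s+O(\eta^2\omega),$$

$$\tfrac12\big(g(x+\nu)-g(x-\nu)\big)=\nabla g(x)\,\nu+O(\eta^2\omega).$$

By the definition of $\nu$, the terms containing $\nabla g(x)$ cancel in $I_n-\hat I_n$. Consequently, by (12),

$$\|I_n-\hat I_n\|_q^2\le C'h\,\big(h\eta^6+h^2\eta^4\big)\le C'h\,\varepsilon^6.\qquad∎$$

## Appendix D. Global error bounds

**Proof of the error bounds in Theorem 3.** Let $z$ be either the solution with $z_0=Z_0$ or a stationary solution. Apply Appendix B to the pair $z,Z$, and let $b$ now denote the force of $Z$.

Define the accumulated quadrature error and the impulse that has not yet been delivered by

$$\mathcal M_t=\sum_{n:\,t_{n+1}\le t}(I_n-\hat I_n),$$

$$P_{t_n+s}=\int_0^sK(s-s')\Delta_n(s')\,ds'+\int_s^{h_n}K(s-s')\ell_n(s')\,ds'\qquad(0\le s<h_n).$$

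Then $P_{t_n}=\hat I_{n-1}$ and $P_{t_{n+1}-}=I_n$. It follows that

$$dP_t=\big(AP_t+B(g(X_t)-b_t)\big)dt-d\mathcal M_t.\tag{16}$$

For every finite $q\ge2$, we claim that

$$\Big\|\sup_{t\in[k,k+1]}|\mathcal M_t-\mathcal M_k|\Big\|_q\le C'\varepsilon^\beta,\qquad\Big\|\sup_{t\in[k,k+1]}|P_t^x|\Big\|_q\le C'\varepsilon^3.\tag{17}$$

The event $\{k<t_{n+1}\le k+1\}$ belongs to $\mathcal G_n$, and the corresponding steps have total length at most two. The first bound therefore follows from Theorem 6 and the Burkholder–Rosenthal inequality.

For the second, suppose that $W$ oscillates by at most $c/\gamma$ on every subinterval of $[k-1,k+1]$ of length $\varepsilon$. Then (12), (13) and Lemma 14 give $|P^x|\le C\gamma h^2\eta\le C'\varepsilon^3$. The contrary event has probability at most $C'e^{-c'/\varepsilon}$, and on it $|P^x|\le C'(1+\xi_{k-1}+\xi_k)$. This proves (17).

Put $E=Z-P-z$. We have

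$$g(X_t)-g(x_t)=H_t(E^x_t+P^x_t)+\varrho_t,\qquad\varrho_t=(g-\nabla f_\sigma)(X_t)-(g-\nabla f_\sigma)(x_t).$$

The remainder $\varrho_t$ is bounded, by (A.2). For each $t$ it tends to zero almost surely as $\sigma\to0$, because $X_t$ and $x_t$ have densities by Lemma 9. By (16),

$$dE=\big(AE-BH_t(E^x+P^x)-B\varrho\big)dt+d\mathcal M.$$

Let $\rho$ solve

$$d\rho=\big(A\rho-\alpha B\rho^x-B\varrho\big)dt+d\mathcal M,\qquad\rho_0=E_0.$$

In the contractive regime, the homogeneous equation decays at rate $m$, by the computation in (8). Integrate by parts on each unit window and use (17). In both regimes this gives

$$\limsup_{\sigma\to0}\Big\|\sup_{[k,k+1]}|\rho|\Big\|_q\le C'\big(\varepsilon^\beta+e^{-\alpha k}\|E_0\|_q\big).$$

Subtracting the equations for $E$ and $\rho$ yields

$$E_t-\rho_t=-\int_0^t\Phi(t,s)\big[(H_s-\alpha I)\rho^x_s+H_sP_s^x\big]ds.$$

Therefore

$$\sup_{[l,l+1]}|E-\rho|\le\sum_{k=0}^l\mathcal J_{k,l}\sup_{[k,k+1]}\big(|\rho|+|P^x|\big).$$

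Apply Theorem 13 with an exponent $\tilde p\in(p,3/2)$, and Hölder's inequality with $1/q=1/p-1/\tilde p$. Letting $\sigma\to0$ and summing over $k$ gives

$$\Big\|\sup_{[l,l+1]}|E|\Big\|_p\le C'\big(\varepsilon^\beta+e^{-\alpha l/4}\|E_0\|_q\big).\tag{18}$$

Finally, $X-x=E^x+P^x$. Taking $E_0=0$ proves the pathwise bounds. Taking $z$ stationary proves the Wasserstein bound. ∎

**Proof of Theorem 4.** Repeat the argument for the admissible pair $z,z'$, with $P=\mathcal M=0$ and $|E_0|=|x_*-x_*'|$. Then (18) holds without the term $\varepsilon^\beta$. ∎

**Proof of the cost bound in Theorem 3.** Let $j(t)$ and $h(t)$ be the level and length of the step containing $t$. Put $\bar R_t=R_{\lfloor t\rfloor-1}+R_{\lfloor t\rfloor}$. Then

$$N_k\le C\int_k^{k+2}\frac{1+j(t)}{h(t)}\,dt\le\frac{C'}\varepsilon\int_k^{k+2}\bar R_t\,\big(1+j(t)\big)\,2^{j(t)}\,dt.$$

It suffices to bound the expectation of the last integrand by a constant.

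Let $\mathcal O$ be the event that $W$ oscillates by at most $c/\gamma$ on $[t-\varepsilon,t]$. Its complement contributes $O(1)$, since it has probability at most $Ce^{-c'/\varepsilon}$ and $2^{j(t)}\le C\varepsilon^{-5}$.

For $j\ge1$, let $\mathcal O_j=\mathcal O\cap\{j(t)=j\}$. On this event the test failed at level $j-1$, and $X_t$ is within $r_j$ of the point where it was made. By Lemma 8(ii),

$$\operatorname{tr}\nabla^2F_{r_j}(X_t)\ge c\,\eta_j/r_j=c\,2^{6j/5}.$$

Theorem 5 with $q=\tau=1$ gives $\mathbb E\big[e^{-\kappa\bar R_t^2}\mathbf 1_{\mathcal O_j}\big]\le C'2^{-6j/5}$. For small fixed $\kappa$, Hölder's inequality and Lemma 10 then yield

$$\mathbb E\big[\bar R_t\mathbf 1_{\mathcal O_j}\big]\le\Big(\mathbb E\big[e^{-\kappa\bar R_t^2}\mathbf 1_{\mathcal O_j}\big]\Big)^{11/12}\Big(\mathbb E\big[\bar R_t^{12}e^{11\kappa\bar R_t^2}\big]\Big)^{1/12}\le C'2^{-11j/10}.$$

The series $\sum_j(1+j)2^{-j/10}$ converges, and level zero contributes at most $\mathbb E\bar R_t$. ∎

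## Appendix E. Proof of the lower bounds

Both parts use forces $g(x)=x+\chi(x)$ with $0\le\chi\le1$.

First, let $\Gamma(t,s)$ be the Green function of $\ddot\delta+\dot\delta+H_t\delta$, where $0\le H_t\le2$. It satisfies

$$\Gamma(t,s)=\psi(t-s)-\int_s^t\psi(t-s')H_{s'}\Gamma(s',s)\,ds'.$$

As long as $\Gamma\ge0$, this gives $\Gamma\le t-s$, and hence $\Gamma\ge\psi(t-s)-(t-s)^3/3$. By continuity,

$$\Gamma(t,s)\ge(t-s)/4\qquad(0\le t-s\le1).\tag{19}$$

Let $x^\circ$ be the solution for $\chi=0$. The event

$$\mathcal A=\{-1\le x_0<0,\ \ 5\le\dot x^\circ_t\le6\text{ for all }t\le1\}$$

has probability $p_0>0$, since the initial state has a positive density and Brownian motion has full support. For $H=1$, decay of the energy gives $|\partial_t\Gamma|\le1$. So $|\dot x-\dot x^\circ|\le1$ for every $\chi$. On $\mathcal A$, every solution therefore has velocity in $[4,7]$, and crosses $[0,1]$ exactly once, by time $1/2$.

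**Proof of Theorem 7(a).** Divide $[0,1]$ into $L=\lceil4N/p_0\rceil$ equal cells. Let $\chi_i$ be the tent function on cell $i$ with slopes $\pm\frac12$. Take $\chi=\sum_i\varsigma_i\chi_i$, where the $\varsigma_i$ are independent fair bits.

Changing $\varsigma_i$ from zero to one changes the solution from $x$ to $x'$, say. The difference $\delta=x-x'$ satisfies

$$\ddot\delta+\dot\delta+H_t\delta=\chi_i(x'_t),\qquad\tfrac12\le H_t\le\tfrac32.$$

On $\mathcal A$, (19) shows that this change decreases $x_1$ by at least $\frac18\cdot\frac17\int\chi_i=1/(448L^2)$, whatever the other bits are.

By Markov's inequality, with probability at least $p_0/2$ the event $\mathcal A$ occurs and the algorithm makes at most $L/2$ evaluations. Condition on the Brownian path, the internal randomness and the oracle's answers. At least $L/2$ bits are then still independent and fair.

The values of these bits for which $x_1$ lies in a given interval shorter than $1/(448L^2)$ form an antichain. By Sperner's theorem, an antichain in $\{0,1\}^n$ has at most $\binom n{\lfloor n/2\rfloor}$ elements. Each such interval therefore has conditional probability $O(L^{-1/2})$, and at most $\frac12$. So the output misses $x_1$ by at least $cL^{-3/2}$ with conditional probability at least $\frac12$. Averaging over the bits proves the claim. ∎

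**Proof of Theorem 7(b).** Fix all randomness except $a$, and assume that $\mathcal A$ occurs. Let $x^a$ be the solution, and let $\tau(a)$ be the time at which $x^\circ$ reaches $a$. With $H=1$,

$$x_1^a=x_1^\circ-\int_{\tau(a)}^1\Gamma(1,s)\,ds.$$

By (19), $|x_1^a-x_1^{a'}|\ge|a-a'|/48$.

Let $c_\Lambda\le1$, and let $\mathcal U$ be the set of $a$ for which neither alternative in the theorem occurs. Divide $[0,1]$ into $N$ equal closed cells. If $a\in\mathcal U$ and $y_i$ lies in the same cell as $a$, then $|x^a_{s_i}-a|\le(\Lambda+2)/N$, and hence

$$|s_i-\tau(a)|\le\frac{\Lambda+2}{4N}.$$

Call $i$ *relevant* to a cell if this last inequality holds for some $a$ in the cell. Each index is relevant to at most $L=3\Lambda+8$ cells. So at least half of the cells have at most $2L$ relevant indices.

Consider such a cell. An answer of the oracle reveals only the bit $\mathbf 1\{y_i>a\}$. Suppose that two elements of $\mathcal U$ in the cell produce the same bits at all relevant indices. By induction their runs are identical, since every other query falls outside the cell. The elements of $\mathcal U$ in the cell thus produce at most $4^L$ different outputs.

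Each output is within $c_\Lambda/N$ of $x_1^a$ only for $a$ in an interval of length $96c_\Lambda/N$. With $c_\Lambda=4^{-L}/192$, the set $\mathcal U$ fills at most half of the cell. Hence $\mathcal U$ has measure at most $3/4$, and one of the two alternatives occurs with probability at least $p_0/4$. ∎
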